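# FROBENIUS OPTIMAL PRECONDITIONERS FOR ILL-CONDITIONED TOEPLITZ SYSTEMS: OUTLIER BOUNDS OVER ALL UNITARY ALGEBRAS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider symmetric Toeplitz matrices $A_n(f)$ whose generating function has zeros of even order, preconditioned by their best Frobenius approximation in an algebra of matrices diagonalized by a unitary transform. Serra observed that this choice behaves badly in the classical algebras, and we ask how much can be gained by changing the algebra. First we prove that, for every sequence of algebras and for all $a\in(-1,1)$ outside a set of first category, the function $(\cos x-a)^{2k}$ does not give a proper cluster at 1. More precisely, either the number of eigenvalues outside each fixed interval $[1/\kappa,\kappa]$ is unbounded, or there are at least $c\log n$ outliers along a subsequence. A local cosine algebra shows that the order $\log n$ is sharp. Finally, given any $\varphi(n)\to\infty$, we construct one sequence of algebras which eventually leaves at most $\varphi(n)$ outliers for every product of a positive, even, continuous function and a nonnegative cosine polynomial whose zeros are double.

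## 1. Introduction

We are concerned with preconditioners for the conjugate gradient solution of $A_n(f)\mathbf x=\mathbf b$, where
$$[A_n(f)]_{j,l}=\frac1\pi\int_0^\pi f(x)\cos((j-l)x)\,dx,\qquad 1\le j,l\le n.$$
Following Serra [11], we take $f=gh$, where $g\not\equiv0$ is a nonnegative cosine polynomial and $h$ is even, $2\pi$-periodic, continuous and strictly positive. We call this class $\mathcal S$. The subclass in which all the real zeros of $g$ are double is called $\mathcal S_2$.

The *optimal* preconditioner in a matrix algebra is the element closest to $A_n(f)$ in the Frobenius norm. It was introduced for circulants in [4] and for the $\tau$ algebra in [1]. When $f$ is positive, it clusters the spectrum properly at 1, which gives superlinear convergence [2, 11]. When $f$ has zeros, the optimal preconditioners of the classical algebras can leave a number of outliers that grows like a power of $n$ [6, 7, 13]. Other preconditioners in the circulant and $\tau$ algebras do much better [3, 10, 11]. In Section 6 of [11], Serra attributes the failure to the Frobenius minimization itself, whose averaging loses the order of the small eigenvalues. He also finds $\tau$ to be the best of the algebras he compares.

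Those results concern particular transforms or structured families of them, as does the recent negative result on Cauchy-like algebras [8]. Negative results for general unitary algebras are known for multilevel matrices [12]. They rest on the algebra containing no good preconditioner at all, which is not the situation in one level. To our knowledge, it has not been decided whether some algebra, independent of $f$, makes the optimal preconditioner cluster properly on all of $\mathcal S$.

We prove that no such algebra exists (Theorem 3.1 and Corollary 3.1). The functions $(\cos x-a)^{2k}$, which are the elementary factors used in [11], already fail for Baire-generic $a$. We then show that the unconditional conclusion, "the number of outliers is unbounded", cannot be improved to any rate on $\mathcal S_2$. Indeed, the growth can be made as slow as one wishes, simultaneously for all $f\in\mathcal S_2$ (Theorem 5.1). These are our two main results.

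Section 2 contains the definitions and some standard tools. Section 3 proves the lower bound. In Section 4 we analyze a local cosine algebra, which attains the logarithmic order and is the starting point for the construction in Section 5. In Section 6 we return to Serra's explanation and state the limits of our results.

## 2. The optimal preconditioners

Vectors of $\mathbb C^n$ are viewed as sequences on $\mathbb Z$ vanishing outside $\{1,\dots,n\}$. We put
$$(Zv)(l)=v(l+1),\qquad \nabla=Z-1,\qquad \hat v(x)=\sum_l v(l)e^{-\mathbf ilx},$$
so that $\langle A_n(f)v,v\rangle=\frac1{2\pi}\int_{-\pi}^{\pi} f|\hat v|^2$. An orthonormal basis $u_1,\dots,u_n$ defines the algebra of the matrices that it diagonalizes. The optimal preconditioner in this algebra is
$$P_n(f)=\sum_{j=1}^n\langle A_n(f)u_j,u_j\rangle\,u_ju_j^*.$$

**Definition 2.1.** We denote by $N_n(f,\epsilon)$ the number of eigenvalues of $P_n(f)^{-1}A_n(f)$ outside $[1-\epsilon,1+\epsilon]$, and by $N_n^*(f,\kappa)$ the number outside $[1/\kappa,\kappa]$. The cluster at 1 is *proper* if $\sup_nN_n(f,\epsilon)<\infty$ for every $\epsilon>0$.

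An inequality between Hermitian matrices "on a subspace" refers to their quadratic forms.

**Lemma 2.1.** Let $A,P$ be positive definite.

1. The matrix $P^{-1}A$ has at most $m$ eigenvalues below $\alpha$ if and only if $A\ge\alpha P$ on a subspace of codimension at most $m$. The analogous statement holds for the eigenvalues above $\alpha$.
2. The matrices $A-P$ and $P^{-1}-A^{-1}$ have the same inertia.
3. If $f_1\le f_2\le(1+\epsilon)f_1$ in $\mathcal S$, the ordered eigenvalues of $P_n(f_i)^{-1}A_n(f_i)$, $i=1,2$, differ by a factor of at most $1+\epsilon$.

*Proof.* Part 1 is the minimax theorem. Part 2 follows by simultaneous diagonalization. Part 3 follows from the minimax theorem, since $A_n$ and $P_n$ are linear positive maps. $\square$

By part 3 and the Weierstrass theorem applied to $h$, it will be enough to prove our upper bounds for cosine polynomials.

Let $d(l)=\max\{1,\min(l,n+1-l)\}$.

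**Lemma 2.2.** If $|\zeta|=1$, $i\ge0$, and $w$ is supported in $[1-m,n]$, then
$$\|d^{-i-1}w\|\le C_m\|d^{-i}(Z-\zeta)w\|.$$

*Proof.* For $l\le(n+1)/2$ we have $|w(l)|\le\sum_{-m\le l'<l}|(Z-\zeta)w(l')|$. This sum has at most $(m+1)d(l)$ terms, and $d(l')\le d(l)$ in each of them. Apply Hardy's inequality. For the other values of $l$, sum from the right end. $\square$

## 3. A lower bound for every algebra

Fix integers $k\ge1$, $r\ge0$ and numbers $\kappa\ge2$, $0<b<1$. Put
$$p=2k,\qquad f_a(x)=(\cos x-a)^p.$$
We consider an arbitrary orthonormal basis and a closed interval $I\subset[-b,b]$ of positive length such that
$$N_n^*(f_a,\kappa)\le r\quad\text{for all }a\in I. \tag{1}$$
In this section the constants $C,c,C_i,c_i$ depend only on $k,r,\kappa,b$.

Write $A(a)=A_n(f_a)$, $P(a)=P_n(f_a)$, $D=A_n(\cos)$ and $X=P_n(\cos)$. Let $\mu_j$ be the distribution of $y=\cos x$ under the probability measure $|\hat u_j|^2dx/2\pi$, and define
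$$x_j=\int y\,d\mu_j,\qquad \rho_j(a)=\|y-a\|_{L^p(\mu_j)},\qquad \sigma_j=\rho_j(x_j).$$
Then $Xu_j=x_ju_j$ and $P(a)u_j=\rho_j(a)^pu_j$. We call $\sigma_j$ the *width* of $u_j$. The function $\rho_j$ is 1-Lipschitz, and the inequalities of Jensen and Minkowski give
$$\max\{|x_j-a|,\ \sigma_j/2\}\le\rho_j(a)\le\sigma_j+|x_j-a|. \tag{2}$$

The first lemma shows that the widths cannot all be small.

**Lemma 3.1.** Assume (1). Let $I'$ be the middle half of $I$, let $s_0=|I|/(8p+4)$, and let
$$\mathcal J=\{j:\ \sigma_j\le2s_0,\ \operatorname{dist}(x_j,I')\le s_0\}.$$
Then $\sigma_j\ge c_1/n$ for $j\in\mathcal J$. Moreover, for $n$ beyond a threshold independent of the basis,
$$\sum_{j\in\mathcal J}\sigma_j\ge c_1|I|\log n.$$

*Proof.* For $j\in\mathcal J$ write $x_j=\cos\phi$, and note that $|x_j|\le b$. The sequence $e=(\frac12(Z+Z^{-1})-x_j)u_j$ has norm at most $\sigma_j$. Solving this recurrence from the left gives
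$$u_j(l)=2\sum_{i=0}^{l-1}e(i)\frac{\sin((l-i)\phi)}{\sin\phi}.$$
Hence, for every $L\ge1$,
$$\sum_{l\le L}|u_j(l)|^2\le CL^2\sigma_j^2. \tag{3}$$
The choice $L=n$ proves the first claim.

Now let $a=\cos\theta\in I'$ and fix a nonzero $\chi\in C_c^\infty(0,1)$. For a large integer $L$ with $(r+1)L\le n$, consider the $(r+1)$-dimensional space of the vectors
$$v(l)=e^{\mathbf il\theta}\sum_{i=0}^r\alpha_i\,\chi(l/L-i).$$
Since $|\cos x-a|\le|e^{\mathbf ix}-e^{\mathbf i\theta}|$, on this space we have
$$\langle A(a)v,v\rangle\le\|(Z-e^{\mathbf i\theta})^kv\|^2\le CL^{-p}\|v\|^2.$$
By (1), the space contains a unit vector $v$ with $\sum_j\rho_j(a)^p|\langle v,u_j\rangle|^2\le\kappa CL^{-p}$.

Take $L=\lceil C_1/s\rceil$ with $C_1$ large. This is admissible for $C_2/n\le s\le s_0$, and the indices with $\rho_j(a)\le s$ then carry at least half of $\|v\|^2$. These indices belong to $\mathcal J$ by (2). Since $v$ is supported in $[1,(r+1)L]$, (3) gives $|\langle v,u_j\rangle|^2\le C\sigma_j^2/s^2$. Therefore
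$$\sum_{j\in\mathcal J:\ \rho_j(a)\le s}\sigma_j^2\ge cs^2.$$
By (2), the set $\{a:\rho_j(a)\le s\}$ has length at most $2s$, and it is empty if $\sigma_j>2s$. Integration over $a\in I'$ yields
$$\sum_{j\in\mathcal J:\ \sigma_j\le2s}\sigma_j^2\ge cs|I|.$$
Multiplying by $s^{-2}$ and integrating over $[C_2/n,s_0]$, we obtain $2\sum_{\mathcal J}\sigma_j\ge c|I|\log(ns_0/C_2)$. $\square$

The second lemma shows that wide vectors produce outliers. Set $M(a)=P(a)^{-1/2}A(a)P(a)^{-1/2}$, and let $\Pi_\epsilon(a)$ be its spectral projector for the complement of $[1-\epsilon,1+\epsilon]$. Put $\delta=1/(8\sqrt\kappa)$.

**Lemma 3.2.** For every $R\ge2$ there is $\epsilon=\epsilon(R,k,\kappa)\in(0,\frac12)$ with the following property. Assume (1), let $T>0$, and suppose that $a_i=a+iT\in I$ for $0\le i<p$. Let $Q$ be the orthogonal projector onto $\operatorname{span}\{u_j:T/R<\sigma_j\le T\}$. Then the set
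$$F(a,T)=\{j:\ T/R<\sigma_j\le T,\ |x_j-a|\le\delta\sigma_j\}$$
satisfies
$$\#F(a,T)\le C_3+k(\kappa/\epsilon)^2\sum_{i<p}\operatorname{tr}(\Pi_\epsilon(a_i)Q),$$
where $C_3$ does not depend on $R$.

*Proof.* Let $V=\operatorname{span}\{u_j:j\in F(a,T)\}$, which is invariant under $X$ and under every $P(a_i)$. Write
$$P=P(a),\qquad B=D-a,\qquad m=(\kappa/\epsilon)^2\sum_{i<p}\operatorname{tr}(\Pi_\epsilon(a_i)Q).$$

*Step 1: $D-X$ is weakly small on most of $V$.* The matrix $Q\Pi_\epsilon(a_i)Q$ has at most $(\kappa/\epsilon)^2\operatorname{tr}(\Pi_\epsilon(a_i)Q)$ eigenvalues above $(\epsilon/\kappa)^2$. Suppose that $w\in V$ is orthogonal to the corresponding eigenvectors, and also to the eigenvectors of $M(a_i)$ with eigenvalues outside $[1/\kappa,\kappa]$. Then
$$\|M(a_i)w-w\|\le\epsilon\|w\|+\kappa\|\Pi_\epsilon(a_i)w\|\le2\epsilon\|w\|.$$
We apply this to $w=P(a_i)^{1/2}v$, whose norm is at most $CT^k\|v\|$ for $v\in V$. Since $P(a_i)\le C(P+T^p)$, there is a subspace of $V$ of codimension at most $pr+m$ on which
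$$\|(P+T^p)^{-1/2}(A(a_i)-P(a_i))v\|\le C\epsilon T^k\|v\|,\qquad 0\le i<p.$$
The linear map $A_n-P_n$ annihilates constants, and
$$\sum_{i<p}(-1)^i\binom{p-1}{i}(y-a_i)^p=p!\,T^{p-1}\Big(y-a-\frac{p-1}2T\Big).$$
On the same subspace we therefore have
$$\|(P+T^p)^{-1/2}(D-X)v\|\le C\epsilon T^{1-k}\|v\|. \tag{4}$$

*Step 2: passage from $P$ to $B$.* The matrices $A(a)$ and $B^p$ agree on vectors supported in $[p+1,n-p]$. Put $r'=r+2p$. By (1), each of the inequalities
$$P\le\kappa B^p,\qquad B^p\le\kappa P \tag{5}$$
holds on a subspace of codimension at most $r'$. By Lemma 2.1(2), so does $(B^p+T^p)^{-1}\le\kappa(P+T^p)^{-1}$.

Let $E$ be the spectral projector of $B$ for $[-4\sqrt\kappa\,T,4\sqrt\kappa\,T]$. From (4) we obtain a subspace $V_1\subset V$, of codimension at most $pr+m+r'$, on which
$$\|E(D-X)v\|\le C\epsilon T\|v\|. \tag{6}$$

*Step 3: truncation produces small Rayleigh quotients.* Fix a subspace of codimension at most $r'$ on which $B^p\le\kappa P$. Let $V_2$ consist of the $v\in V$ which lie in this subspace and satisfy $(X-a)^iv\in V_1$ for $0\le i<k$. Its codimension in $V$ is at most $k(pr+m+r')+r'$.

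For $v\in V_2$ we have
$$\|v-Ev\|\le(4\sqrt\kappa\,T)^{-k}\|B^kv\|\le\sqrt\kappa\,(4\sqrt\kappa\,T)^{-k}\|P^{1/2}v\|.$$
Projecting onto $V$, where $P^{1/2}\le(2T)^k$, we find
$$\|P^{1/2}Ev\|\ge\|P^{1/2}v\|-(2T)^k\|v-Ev\|\ge\tfrac12\|P^{1/2}v\|. \tag{7}$$
On the other hand,
$$B^k-(X-a)^k=\sum_{i<k}B^{k-1-i}(D-X)(X-a)^i.$$
Thus (6) and (2) give
$$\|B^kEv\|\le\|(X-a)^kv\|+C\epsilon T^k\|v\|\le(2\delta+C\epsilon R^k)\|P^{1/2}v\|,$$
with $C$ depending only on $k$ and $\kappa$. Choose $\epsilon$ so that $C\epsilon R^k\le\delta$. By (7), $E$ is injective on $V_2$ and
$$\sqrt\kappa\,\|B^kEv\|\le\tfrac34\|P^{1/2}Ev\|.$$
The first inequality in (5) forces $\dim V_2\le r'$. The lemma follows with $C_3=k(pr+r')+2r'$. $\square$

**Theorem 3.1.** There are $\epsilon,c>0$, depending only on $k,r,\kappa,b$, with the following property. For every closed interval $I\subset[-b,b]$ of positive length there is $n_0$ such that, for $n\ge n_0$, every orthonormal basis satisfying (1) has
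$$\frac1{|I|}\int_IN_n(f_a,\epsilon)\,da\ge c\log n.$$

*Proof.* Choose $R\ge2$ with $2C_3/\log R\le\delta c_1$, and take $\epsilon$ from Lemma 3.2. Put $T_\nu=2s_0R^{-\nu}$, $\nu\ge0$. By Lemma 3.1, for large $n$ the widths $\sigma_j$, $j\in\mathcal J$, lie in at most $2\log n/\log R$ of the intervals $(T_{\nu+1},T_\nu]$. The projectors $Q$ associated with these intervals are mutually orthogonal.

Let $I''$ be the $3s_0$-neighborhood of $I'$. For $a\in I''$ and $0\le i<p$, all the points $a+iT_\nu$ belong to $I$. Each $j\in\mathcal J$ belongs to one of the sets $F(a,T_\nu)$ for $a$ in a subinterval of $I''$ of length $2\delta\sigma_j$. We integrate the bound of Lemma 3.2 over $I''$ and sum over the relevant $\nu$. This gives
$$2\delta c_1|I|\log n\le\frac{2C_3}{\log R}|I|\log n+kp\,(\kappa/\epsilon)^2\int_IN_n(f_a,\epsilon)\,da.$$
The first term on the right is at most half of the left side. $\square$

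**Corollary 3.1.** Choose any orthonormal basis of $\mathbb C^n$ for each $n$. There is a set $\mathcal E\subset(-1,1)$ of first category such that, for all $a\in(-1,1)\setminus\mathcal E$ and all $k\ge1$, the function $f=(\cos x-a)^{2k}$ satisfies at least one of the following:

1. $\sup_nN_n^*(f,\kappa)=\infty$ for every $\kappa>1$;
2. $\limsup_nN_n(f,\epsilon)/\log n>0$ for some $\epsilon>0$.

In particular, the cluster at 1 is not proper.

*Proof.* For integers $k,r,\kappa,m$ and rational $b$, take $\epsilon,c$ from Theorem 3.1. Consider the set of $a\in[-b,b]$ such that
$$N_n^*(f_a,\kappa)\le r\quad\text{and}\quad N_n(f_a,\epsilon)\le\tfrac c2\log n\qquad\text{for all }n\ge m.$$
This set is closed, because the eigenvalues depend continuously on $a$. By Theorem 3.1 it contains no interval. Let $\mathcal E$ be the union of these countably many sets. If both alternatives fail, then $a\in\mathcal E$. $\square$

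## 4. The local cosine algebra

We now use the local cosine bases of Coifman, Meyer and Malvar (see [5] and [9, Section 8.4]), on blocks whose length is proportional to their distance from the ends. Partitions of this kind have been used for time-frequency localization operators [14], and the estimates below use standard tools.

Fix an integer $H\ge1$ and let $n\ge2^{H+3}$. List in increasing order the integers $m2^e$ with $1\le m<2^H$ and $e\ge0$. Keep those whose successor in the list is at most $(n+1)/2$. Add $0$, and then add the reflections $t\mapsto n+1-t$. The result is the *mesh of precision $H$*,
$$0=t_0<t_1=1<\dots<t_M=n<t_{M+1}=n+1.$$
The lengths $L_b=t_{b+1}-t_b$ satisfy $L_b\asymp1+2^{-H}d$ on $[t_b,t_{b+1}]$, and $L_b\asymp2^{-H}d$ when $L_b>1$, with absolute constants.

Fix a smooth real $\beta$ with $\beta=0$ on $(-\infty,-1]$, $\beta=1$ on $[1,\infty)$, and $\beta(t)^2+\beta(-t)^2=1$. Put $a_b=t_b+\frac12$ and $\eta_b=\frac12\min(L_{b-1},L_b)$, where $L_{-1}=1$. For $j=(b,m)$ with $0\le b<M$ and $0\le m<L_b$, set
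$$L_j=L_b,\qquad d_j=d(t_{b+1}),\qquad \omega_j=\pi(m+\tfrac12)/L_b,$$
$$u_j(l)=\sqrt{2/L_b}\;\beta\Big(\frac{l-a_b}{\eta_b}\Big)\beta\Big(\frac{a_{b+1}-l}{\eta_{b+1}}\Big)\cos(\omega_j(l-a_b)).$$
Since $\eta_b+\eta_{b+1}\le L_b$, these vectors form a real orthonormal basis, whose transform costs $O(n\log n)$ operations [9]. A block of length one gives a canonical vector. We write $v_j=\langle v,u_j\rangle$. After rescaling by $L_b$ the windows are uniformly smooth, so for every $N$
$$|\hat u_j(\pm x)|\le C_NL_j^{1/2}(1+L_j|x-\omega_j|)^{-N},\qquad 0\le x\le\pi. \tag{8}$$

Let $g\in\mathcal S$ be a cosine polynomial with zeros $\theta_s\in[0,\pi]$ of orders $2k_s$. Define
$$G(x,t)=\prod_s(|x-\theta_s|+t)^{2k_s},\qquad G_j=G(\omega_j,1/L_j),\qquad \xi_j=\Big(1+L_j\min_s|\omega_j-\theta_s|\Big)^{-1}.$$
If there are no zeros, both the product and the minimum are taken to be 1.

**Lemma 4.1.** With $C_g$ independent of $n$ and $H$,
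$$\Big|\langle A_n(g)v,v\rangle-\sum_jg(\omega_j)|v_j|^2\Big|\le C_g\sum_jG_j\xi_j|v_j|^2.$$

*Proof.* The form inside the absolute value has the matrix
$$e_{ij}=\frac1{2\pi}\int_{-\pi}^{\pi}(g-g(\omega_j))\,\hat u_j\overline{\hat u_i}.$$
This entry vanishes unless the two blocks are at most $\deg g+2$ places apart, and in that case $L_i\asymp L_j$.

Put $\nu=1+\sum2k_s$. For $x\in[0,\pi]$ we have
$$|x-\theta_s|+1/L_j\le(|\omega_j-\theta_s|+1/L_j)(1+L_j|x-\omega_j|).$$
Since $g'$ vanishes to order $2k_s-1$ at $\theta_s$, the mean value theorem gives
$$|g(x)-g(\omega_j)|\lesssim G_j\xi_j(1+L_j|x-\omega_j|)^\nu.$$
When $L_i\asymp L_j$, we likewise have $G_j\xi_j\lesssim G_i\xi_i(1+L_j|\omega_i-\omega_j|)^\nu$. By (8) with $N$ large,
$$|e_{ij}|\lesssim(G_i\xi_iG_j\xi_j)^{1/2}(1+L_j|\omega_i-\omega_j|)^{-2}.$$
The last factor has bounded row and column sums over the relevant blocks, and Schur's test applies. $\square$

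**Theorem 4.1.** Take $H=1$ and $f\in\mathcal S$. All the eigenvalues of $P_n(f)^{-1}A_n(f)$ lie in an interval $[1/\kappa,\kappa]$ independent of $n$, and $N_n(f,\epsilon)=O(\log n)$ for every $\epsilon>0$.

*Proof.* We may assume that $f=g$ is a cosine polynomial. We first prove
$$\sum_jG_j|v_j|^2\lesssim\langle A_n(g)v,v\rangle. \tag{9}$$
Choose $\zeta_1,\dots,\zeta_m$ on the unit circle, with repetitions, so that $g\asymp\prod|e^{\mathbf ix}-\zeta_s|^2$. For $\alpha\subset\{1,\dots,m\}$ let $q_\alpha(z)=\prod_{s\notin\alpha}(z-\zeta_s)$. Then
$$G(|x|,1/L)\asymp\sum_\alpha L^{-2|\alpha|}|q_\alpha(e^{\mathbf ix})|^2.$$

For each block choose a cutoff $\chi_b$ which equals 1 on the support of its window, is supported in a part of $[1,n]$ where $d\asymp L_b$, and satisfies $|\nabla^i\chi_b|\le C_iL_b^{-i}$. For $j$ in this block, (8) and the Cauchy–Schwarz inequality give
$$|v_j|^2\lesssim\int_{-\pi}^{\pi}\big(1+L_b\big||x|-\omega_j\big|\big)^{-N}|\widehat{\chi_bv}(x)|^2dx.$$
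Multiplying by $G_j$ and summing, we obtain
$$\sum_jG_j|v_j|^2\lesssim\sum_b\sum_\alpha L_b^{-2|\alpha|}\|q_\alpha(Z)(\chi_bv)\|^2\lesssim\sum_\alpha\|d^{-|\alpha|}q_\alpha(Z)v\|^2.$$
The last step uses the bounded overlap of the cutoffs and, repeatedly, the rule
$$(Z-\zeta)(\chi v)=(Z\chi)(Z-\zeta)v+\zeta(\nabla\chi)v. \tag{10}$$
By repeated use of Lemma 2.2, every term is $\lesssim\|q_\emptyset(Z)v\|^2$. This proves (9).

Lemma 4.1 gives the reverse of (9). Taking $v=u_j$ shows that the eigenvalues of $P_n(g)$ are comparable to $G_j$, and the first claim follows.

Finally, let $0<\eta\le\frac12$. If $\xi_j\le\eta$, then $G_j\lesssim g(\omega_j)$. On the span of these $u_j$, Lemma 4.1 shows that the forms of both $A_n(g)$ and $P_n(g)$ equal $(1+O(\eta))\sum g(\omega_j)|v_j|^2$. There are $O(\log n)$ blocks, and each contains $O(1/\eta)$ other indices. Apply Lemma 2.1(1) with $\eta$ a small multiple of $\epsilon$. $\square$

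## 5. A new algebra for double zeros

The logarithmic number of outliers can be reduced by making the basis vectors wider in a controlled way. To each vector we add small translated copies of pieces of it, placed much closer to the ends. These copies are negligible in the Euclidean norm. However, they add to the form of $A_n(g)$ an almost diagonal term which dominates the error in Lemma 4.1, wherever the zeros of $g$ are.

Fix a large integer $H$, and put $\epsilon=2^{-H}$ and $K=\epsilon^{-2}$. We shall choose a power of two $R$ and then an integer $L_*\ge\epsilon^{-2}$, both depending only on $H$. The dimension $n$ is large in terms of $H$. Let $u_j$ be the local cosine basis of precision $H$, and let
$$\mathcal V=\operatorname{span}\{u_j:d_j\ge L_*\},$$
a subspace of codimension $O(L_*)$.

The construction does not involve the generating function. To analyze it, we fix a cosine polynomial $g\in\mathcal S_2$ and assume $H\ge H_0(g)$. Constants $C_g$ depend only on $g$, and constants $C_H$ only on $H$. Neither depends on $n$, $R$ or $L_*$.

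### 5.1. The norms

By the Fejér–Riesz theorem, $g=|q(e^{\mathbf ix})|^2$ for a real polynomial $q$, whose unimodular roots $\zeta_1,\dots,\zeta_m$ are simple. Put
$$q_s(z)=\frac{q(z)}{z-\zeta_s},\qquad \tilde g(x)=\sum_s|q_s(e^{\mathbf ix})|^2,\qquad \lambda_j=g(\omega_j)+K^2\tilde g(\omega_j)d_j^{-2},$$
$$\|v\|_q=\|q(Z)v\|,\qquad \|v\|_\zeta=\|(Z-\zeta)v\|,\qquad \|v\|_*^2=\sum_j\lambda_j|v_j|^2.$$
The same subscripts denote the induced norms of $n\times n$ matrices.

The polynomial $1-\sum_sq_s/q_s(\zeta_s)$ vanishes at every $\zeta_s$, so it is bounded by $C_g|q|$ on the circle. Consequently
$$v=\sum_s\frac{v^s}{q_s(\zeta_s)}+v^0,\qquad v^s=q_s(Z)v,\qquad \|v^s\|_{\zeta_s}=\|v\|_q,\qquad \|v^0\|\le C_g\|v\|_q. \tag{11}$$
These sequences are supported in $[1-\deg q,n]$, and restricting them to $[1,n]$ increases the norms in (11) by a factor of at most $C_g$. Using Lemma 2.2, we deduce, for every vector $v$ and every matrix $B$,
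$$\|v/d\|\le C_g\|v\|_q,\qquad \|B\|_q\le C_g\Big(\|B\|+\sup_{|\zeta|=1}\|B\|_\zeta\Big). \tag{12}$$

**Lemma 5.1.** For every $v\in\mathbb C^n$ we have $C_g^{-1}\|v\|_q\le\|v\|_*\le C_gK\|v\|_q$. For $v\in\mathcal V$,
$$\|v\|_q^2+K^2\sum_s\|v^s/d\|^2=(1+O_g(\epsilon))\|v\|_*^2.$$

*Proof.* We have $1/L_j\lesssim1/(\epsilon d_j)$ for all $j$, and hence $1/L_j\lesssim\epsilon$ for $u_j\in\mathcal V$. If $m=0$, the first claim is trivial and the second follows from Lemma 4.1.

Let $m\ge1$. Then $\tilde g$ is a strictly positive cosine polynomial. Since the zeros of $g$ are double,
$$G_j\xi_j\lesssim\sqrt{g(\omega_j)}\,L_j^{-1}+L_j^{-2}\lesssim\epsilon g(\omega_j)+\epsilon^{-3}d_j^{-2}\lesssim\epsilon\lambda_j.$$
Lemma 4.1 therefore gives
$$\|v\|_q^2=\sum_jg(\omega_j)|v_j|^2+O_g(\epsilon)\|v\|_*^2. \tag{13}$$

Let $\tilde v=\sum_jv_jd_j^{-1}u_j$. The windows have bounded overlap, and $d=(1+O(\epsilon))d_j$ on the support of $u_j$. Thus $\|v/d-\tilde v\|\lesssim\epsilon\|\tilde v\|$. Together with (12) and (13), this proves the first claim.

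For $v\in\mathcal V$, interchanging $1/d$ and $q_s(Z)$ costs $O_g(1/L_*)\|v/d\|$. Hence $\|v^s/d-q_s(Z)\tilde v\|\le C_g\epsilon\|\tilde v\|$. Finally, Lemma 4.1 applied to $\tilde g$ gives
$$\sum_s\|q_s(Z)\tilde v\|^2=(1+O_g(\epsilon))\sum_j\tilde g(\omega_j)d_j^{-2}|v_j|^2.$$
We multiply by $K^2$ and add (13). $\square$

### 5.2. An energy identity

Consider the finer mesh of precision $3H$. Let $t$ run through its nodes in $[1,n]$, and let $t^+$ denote the next node. Define
$$\gamma_t=K\Big(\sum_{t\le l<t^+}d(l)^{-2}\Big)^{1/2},\qquad (Sw)_t=\gamma_tw(t).$$
Cells of length greater than one have length $O(\epsilon^3d)$. Comparing $w$ with $w(t)$ on each cell gives
$$\big|\,\|Sw\|-K\|w/d\|\,\big|\lesssim\epsilon\|\nabla w\|. \tag{14}$$
In particular $\|Sw\|\le C_H\|\nabla w\|$, by Lemma 2.2.

Let $Ec$ be the piecewise linear sequence with values $c_t/\gamma_t$ at the nodes and zero at $0$ and $n+1$. Then $SE=I$. The matrix $\Delta=(\nabla E)^T(\nabla E)$ is real and tridiagonal. Since $\nabla Ec$ is constant on each cell,
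$$\langle\nabla w,\nabla Ec\rangle=\langle Sw,\Delta c\rangle. \tag{15}$$
Moreover $C_H^{-1}\le\Delta\le C_H$. The lower bound follows from $\|c\|=\|SEc\|\le C_H\|\nabla Ec\|$. The upper bound follows from $t^+-t\asymp d(t)$ and $\gamma_t^2\asymp1/d(t)$, with constants depending on $H$.

**Lemma 5.2.** There are an integer $\ell$ and two real polynomials, all depending only on $H$, whose values $\Gamma,\Lambda$ at $\Delta$ have the following property. Let $\|J\|\le1$, $w\in\mathbb C^n$, and
$$c=\sum_{i=0}^{\ell-1}(J\Gamma)^iJSw.$$
If $\|J(Sw+\Gamma c)\|=\|Sw+\Gamma c\|$, then
$$\big|\,\|\nabla(w-E\Lambda c)\|^2-\|\nabla w\|^2-\|Sw\|^2\big|\le\epsilon\|\nabla w\|^2.$$

*Proof.* The argument is the classical energy balance of a lossless feedback loop. Let $\Gamma_0=(I+\Delta^{-1})^{-1/2}$ and $\Lambda_0=\Delta^{-1}\Gamma_0$. Expanding the squares and using (15), we find, for every $c$,
$$\|\nabla(w-E\Lambda_0c)\|^2+\|Sw+\Gamma_0c\|^2=\|\nabla w\|^2+\|Sw\|^2+\|c\|^2. \tag{16}$$

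We have $\|\Gamma_0\|\le1-2\eta$ for some $\eta=\eta(H)>0$. Approximate the two functions of $\Delta$ by polynomials, within $\delta\le\eta$ on $[C_H^{-1},C_H]$, to obtain $\Gamma$ and $\Lambda$. Then $\|\Gamma\|\le1-\eta$, and $\|c\|\le\|Sw\|/\eta$ for every $\ell$. Hence (16) holds for $\Gamma,\Lambda$ up to an error $C_H\delta\|\nabla w\|^2$, where $C_H$ is independent of $\delta$ and $\ell$. Furthermore,
$$J(Sw+\Gamma c)=c+(J\Gamma)^\ell JSw,$$
so $\|Sw+\Gamma c\|$ and $\|c\|$ differ by at most $(1-\eta)^\ell\|Sw\|$. It remains to take $\delta$ small and $\ell$ large. $\square$

### 5.3. The translated copies

Call a node $t$ *active* if $d(t)\ge2^{3H}R$. In that case the point $t'$ at distance $d(t)/R$ from the same end is also a node, and the map $t\mapsto t'$ is injective. Let $\mathbf e_t$ be the canonical vectors indexed by the nodes. For $B\in\{\Gamma,\Lambda\}$ define
$$\psi_t=\gamma_tEB\mathbf e_{t'},\qquad (\mathcal K_Bv)(l)=\sum_{t\ \mathrm{active}}\psi_t(l)\,v(l+t-t'),$$
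and put
$$Y=-\mathcal K_\Lambda\sum_{i=0}^{\ell-1}\mathcal K_\Gamma^{\,i}.$$
These are real matrices, independent of $g$.

For $|\zeta|=1$, let $\Phi_\zeta$ be multiplication by $\zeta^l$, so that $(Z-\zeta)\Phi_\zeta=\zeta\Phi_\zeta\nabla$. Let $J_\zeta\mathbf e_t=\zeta^{t-t'}\mathbf e_{t'}$ if $t$ is active, and $J_\zeta\mathbf e_t=0$ otherwise.

**Lemma 5.3.** If $R$ is large in terms of $H$, then, uniformly in $\zeta$,
$$\|\mathcal K_B\|+\|\mathcal K_B^T\|_\zeta\le C_HR^{-1/2},\qquad \|\mathcal K_B\|_\zeta\le C_H,$$
$$\|\nabla(\Phi_\zeta^{-1}\mathcal K_B\Phi_\zeta-EBJ_\zeta S)w\|\le C_HR^{-1/2}\|\nabla w\|. \tag{17}$$

*Proof.* The implied constants here depend on $H$. The matrix $B$ has bounded norm and bounded bandwidth. Thus $t'$, the support of $\psi_t$ and its neighboring points lie in an interval $I_t$ of length $O(d(t'))$, on which $d\asymp d(t')$. Since $\gamma_t/\gamma_{t'}\asymp R^{-1/2}$,
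$$|\psi_t|\lesssim R^{-1/2},\qquad|\nabla\psi_t|\lesssim R^{-1/2}/d(t').$$

For large $R$, the translate $I_t+t-t'$ lies within distance $d(t)/2$ of $t$. Each dyadic range of $d$ contains a bounded number of nodes, so both families of intervals have bounded overlap. This proves the bound on $\|\mathcal K_B\|$. The vector $\mathcal K_B^Tv$ is a sum of translates of the $\psi_tv$, so (10) and Lemma 2.2 give the bound on $\|\mathcal K_B^T\|_\zeta$.

The sequence to which $\nabla$ is applied in (17) is
$$\sum_t\zeta^{t-t'}\psi_t(l)\,[\,w(l+t-t')-w(t)\,].$$
The norm of the bracket on $I_t$ is at most $O(d(t'))$ times the norm of $\nabla w$ on $I_t+t-t'$. Now (10) proves (17). The bound on $\|\mathcal K_B\|_\zeta$ follows from (17) and the bounds on $S$ and $\Delta$. $\square$

**Lemma 5.4.** If $R$ is large in terms of $H$, and $L_*$ is large in terms of $H$ and $R$, then
$$\|(I+Y)v\|_q^2=(1+O_g(\epsilon))\|v\|_*^2,\qquad v\in\mathcal V.$$

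*Proof.* Put $e=q(Z)v$ and use (11). For $H\ge H_0(g)$, all the sequences in (11) are supported where $d\gtrsim L_*$.

Fix $s$. Let $w=\Phi_{\zeta_s}^{-1}v^s$, so that $\|\nabla w\|=\|e\|$, and define $c$ as in Lemma 5.2 with $J=J_{\zeta_s}$. Since $SE=I$, we have $JS(E\Gamma JS)^i=(J\Gamma)^iJS$. Repeated use of (17) gives
$$\|\nabla(\Phi_{\zeta_s}^{-1}Yv^s+E\Lambda c)\|\le C_HR^{-1/2}\|e\|.$$

The vectors $Sw$, $\Gamma c$ and $\Lambda c$ are supported on nodes with $d\ge L_*/C(H,R)$. We take $L_*$ so large that these nodes are active and their adjacent cells have length at least $R$. Then Lemma 5.2 applies. Also, $\nabla E\Lambda c$ is a step function whose nonzero steps have length at least $R$, so
$$\|\nabla^2E\Lambda c\|\le2R^{-1/2}\|\nabla E\Lambda c\|.$$
For $y_s=(Z-\zeta_s)Yv^s$ it follows that
$$\|y_s\|\le C_H\|e\|,\qquad\|(Z-\zeta_s)y_s\|\le C_HR^{-1/2}\|e\|, \tag{18}$$
$$\|e+y_s\|^2=\|e\|^2+\|Sv^s\|^2+O(\epsilon+C_HR^{-1/2})\|e\|^2. \tag{19}$$

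By (18), the $y_s$ are approximate eigenvectors of the unitary operator $Z$, with distinct eigenvalues. Hence
$$|\langle y_s,y_{s'}\rangle|\le C_gC_HR^{-1/2}\|e\|^2,\qquad s\ne s'.$$
By (18) and the bound $\|Y\|\le C_HR^{-1/2}$, the vector
$$q(Z)Yv=\sum_s\frac{q_s(Z)}{q_s(\zeta_s)}\,y_s+q(Z)Yv^0$$
differs from $\sum_sy_s$ by at most $C_gC_HR^{-1/2}\|e\|$.

Choose $R$ so that each of the finitely many quantities $C_HR^{-1/2}$ arising here is at most $\epsilon$. Then
$$\|(I+Y)v\|_q^2=\|e\|^2+\sum_s\big(\|e+y_s\|^2-\|e\|^2\big)+O_g(\epsilon)\|e\|^2.$$
The result follows from (19), (14) and Lemma 5.1. $\square$

### 5.4. Restoring orthogonality

The map $I+Y$ is almost a Euclidean isometry. We must correct it by a matrix which is small in every norm $\|\cdot\|_*$, although $Y$ need not be small in these norms. A triangular factorization does this.

**Lemma 5.5.** If $R$ is large in terms of $H$, there is a real map $F:\mathcal V\to\mathcal V$, independent of $g$, such that $W=(I+Y)(I+F)$ is a Euclidean isometry on $\mathcal V$ and $\|F\|_*\le C_g\epsilon$.

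*Proof.* Assign to $u_j$ the level $\lfloor\log_2d_j\rfloor$. For a real matrix $B$, let $B_i$ be the part of $B$ which raises the level by $i$. We have $\|B_i\|_*\le\|B\|_*$, because $B_i$ is a Fourier coefficient of $U_\theta BU_\theta^{-1}$, where $U_\theta$ multiplies level $\nu$ by $e^{\mathbf i\nu\theta}$. The norm
$$|||B|||=\sum_i\max\big\{2^{i/4}\|B_i\|_*,\ 2^{-i/4}\|(B_i)^T\|_*\big\}$$
is submultiplicative and invariant under transposition.

Each of $\mathcal K_\Gamma,\mathcal K_\Lambda$ has nonzero parts only for $|i+\log_2R|\le C_H$. By Lemma 5.3, (12) and Lemma 5.1, both satisfy
$$\|\mathcal K\|_*\le C_gC_H,\qquad\|\mathcal K^T\|_*\le C_gC_HR^{-1/2}.$$
Thus $|||\mathcal K|||\le C_gC_HR^{-1/4}$. Choose $R$ with $C_HR^{-1/4}\le\epsilon$. For $H\ge H_0(g)$, a geometric series gives $|||Y|||\le C_g\epsilon$.

Let $\Pi$ be the orthogonal projector onto $\mathcal V$, so that $|||\Pi|||=1$. The symmetric matrix $\Theta=\Pi(Y+Y^T+Y^TY)\Pi$ satisfies $|||\Theta|||\le C_g\epsilon\le1/20$.

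Put $\mathcal L(B)=\frac12B_0+\sum_{i>0}B_i$. The map
$$F\mapsto-\mathcal L(\Theta+F^TF+\Theta F+F^T\Theta+F^T\Theta F)$$
is a contraction of the ball $|||F|||\le2|||\Theta|||$. Its iterates starting from zero do not depend on $g$. Therefore their limit $F=\Pi F\Pi$, which we may define using $g=1$, is the same for every admissible $g$.

For symmetric $B$ we have $\mathcal L(B)+\mathcal L(B)^T=B$. The fixed point equation thus gives
$$(I+F)^T(I+\Theta)(I+F)=I,$$
and so $W$ is an isometry on $\mathcal V$. Finally, $F_i=0$ for $i<0$, whence $\|F\|_*\le|||F|||\le C_g\epsilon$. $\square$

**Theorem 5.1.** Let $\varphi(n)\to\infty$. There is a sequence of real orthonormal bases, depending only on $\varphi$, such that for every $f\in\mathcal S_2$ and every $\eta>0$,
$$N_n(f,\eta)\le\varphi(n)\qquad\text{for all sufficiently large }n.$$

*Proof.* For each large $H$, fix $R$ and then $L_*$ as required by the preceding lemmas. Complete the orthonormal system $\{Wu_j:u_j\in\mathcal V\}$ to a real orthonormal basis in any way.

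Let $g\in\mathcal S_2$ be a cosine polynomial and let $H\ge H_0(g)$. For $v\in\mathcal V$, Lemmas 5.4 and 5.5 give
$$\langle A_n(g)Wv,Wv\rangle=(1+O_g(2^{-H}))\sum_j\lambda_j|v_j|^2.$$
Taking $v=u_j$, we see that the optimal preconditioner of the new basis has the eigenvalue $(1+O_g(2^{-H}))\lambda_j$ on $Wu_j$. Hence the forms of $A_n(g)$ and $P_n(g)$ agree on $W\mathcal V$ up to a factor $1+O_g(2^{-H})$. By Lemma 2.1(1),
$$N_n(g,C_g2^{-H})\le CL_*(H),$$
with an absolute constant $C$.

Now let $H=H(n)$ tend to infinity so slowly that the construction is defined and $CL_*(H(n))\le\varphi(n)$ for large $n$. This proves the theorem for cosine polynomials. Lemma 2.1(3) extends it to all of $\mathcal S_2$. $\square$

## 6. How bad must optimal preconditioners be?

The loss of the order of the small eigenvalues, described in [11], depends on the algebra. By Theorem 4.1, Frobenius minimization in another fast algebra preserves every eigenvalue of $A_n(f)$, $f\in\mathcal S$, up to a constant factor. What cannot be avoided is that the basis vectors vanish outside $[1,n]$. Under (1), this forces their total width to be at least of order $\log n$, and the optimal preconditioner incorporates these widths into its eigenvalues.

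For double zeros, both alternatives of Corollary 3.1 are sharp. If all but a bounded number of eigenvalues stay in a fixed positive interval, then for generic $a$ there are at least $c\log n$ outliers along a subsequence, and Theorem 4.1 attains this order. Without that requirement the number of outliers is still generically unbounded, but by Theorem 5.1 no rate of growth can be asserted. In particular, when $\varphi(n)=o(\log n)$, the algebras of Theorem 5.1 fall under the first alternative for generic $a$.

We close with the limits of these statements.

- Some exceptional set is needed in Corollary 3.1, since an eigenbasis of $A_n(f_a)$ gives $P_n(f_a)=A_n(f_a)$ for any one prescribed $a$ and $k$. We have proved that this set is of first category, not that it has measure zero.
- The lower bound excludes a proper cluster at 1, which is the sense in which preconditioners are called superlinear in [12]. It is not a lower bound on the number of conjugate gradient iterations.
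- Theorem 5.1 is an existence result with very large constants. We claim no fast transform for its algebras, and we do not know whether it extends to zeros of higher order.

## References

[1] D. Bini and F. Di Benedetto, "A new preconditioner for the parallel solution of positive definite Toeplitz systems", *Proc. 2nd ACM SPAA*, pp. 220–223 (1990).

[2] R.H. Chan and M.-C. Yeung, "Circulant preconditioners for Toeplitz matrices with positive continuous generating functions", *Math. Comp.*, 58, pp. 233–240 (1992).

[3] R.H. Chan, A.M. Yip and M.K. Ng, "The best circulant preconditioners for Hermitian Toeplitz systems", *SIAM J. Numer. Anal.*, 38, pp. 876–896 (2000).

[4] T.F. Chan, "An optimal circulant preconditioner for Toeplitz systems", *SIAM J. Sci. Statist. Comput.*, 9, pp. 766–771 (1988).

[5] R.R. Coifman and Y. Meyer, "Remarques sur l'analyse de Fourier à fenêtre", *C. R. Acad. Sci. Paris Sér. I*, 312, pp. 259–261 (1991).

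[6] F. Di Benedetto, "Analysis of preconditioning techniques for ill-conditioned Toeplitz matrices", *SIAM J. Sci. Comput.*, 16, pp. 682–697 (1995).

[7] F. Di Benedetto and S. Serra Capizzano, "A unifying approach to abstract matrix algebra preconditioning", *Numer. Math.*, 82, pp. 57–90 (1999).

[8] D. Fasino, D. Furchì, V. Loi and S. Serra-Capizzano, "Matrix algebras with orthogonal Cauchy-like transforms and Toeplitz approximation: a negative result", arXiv:2610.16723 (2026).

[9] S. Mallat, *A Wavelet Tour of Signal Processing*. Third edition, Academic Press, 2009.

[10] D. Potts and G. Steidl, "Preconditioners for ill-conditioned Toeplitz matrices", *BIT*, 39, pp. 513–533 (1999).

[11] S. Serra, "Superlinear PCG methods for symmetric Toeplitz systems", *Math. Comp.*, 68, pp. 793–803 (1999).

[12] S. Serra Capizzano and E. Tyrtyshnikov, "How to prove that a preconditioner cannot be superlinear", *Math. Comp.*, 72, pp. 1305–1316 (2003).

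[13] E.E. Tyrtyshnikov, "Circulant preconditioners with unbounded inverses", *Linear Algebra Appl.*, 216, pp. 1–23 (1995).

[14] A. Israel, "The eigenvalue distribution of time-frequency localization operators", arXiv:1502.04404 (2015).
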